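\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,noline]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}
\title{Optimal Acceleration of Randomized Coordinate Descent for Non-Lipschitz Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an accelerated randomized block coordinate method for convex composite problems that are blockwise smooth relative to a separable reference function. For $n$ blocks, Gao, Lu, Liu and Chu bounded the error after $k$ iterations by $\bigo{(n/k)^\gamma D}$, where $D$ is the initial Bregman distance and $\gamma\in[1,2]$ is a scaling exponent of the reference function. For entropies the exponent is $1$, which means no acceleration. We obtain the leading term $\bigo{(n/k)^2D}$ on a box for every triangle scaling exponent $\gamma\ge1$, even when the solution is on the boundary. On an orthant there is one further factor, which is necessary up to a logarithm. We then drop the scaling assumption. For a scalar kernel $\varphi$ on $(a,b)$ with $\inf\varphi''>0$, an $\bigo{k^{-2}}$ error per coordinate is attainable uniformly in the dimension if and only if $\sup_t(t-a)(b-t)\varphi''(t)$ is finite. This supremum determines the optimal leading constant, up to an absolute factor, among all randomized methods that query partial gradients.
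\end{abstract}

\section{Introduction}
We study the convex composite problem
\begin{align}
\minimize_{x\in\cX_1\times\cdots\times\cX_n}\; F(x)\equiv f(x)+\sum_{i=1}^n r_i(x_i),\label{eq:problem}
\end{align}
where $x\in\R^N$ is split into $n$ blocks, the sets $\cX_i$ are closed and convex, and the functions $r_i$ may be nonsmooth.

Randomized \textit{coordinate descent} (CD) methods solve \eqref{eq:problem} with one partial gradient per iteration. If the partial gradients are Lipschitz, their accelerated versions reach accuracy $\varepsilon$ in $\bigo{n\varepsilon^{-1/2}}$ iterations \cite{nesterov,leesidford,approx,alpha}. Objectives built from entropies fall outside this theory, because their curvature is unbounded near the boundary. \textit{Relative smoothness} \cite{birnbaum,bbt,lfn} covers them by comparing the curvature of $f$ with that of a reference function, and leads to the complexity $\bigo{n\varepsilon^{-1}}$ for randomized CD \cite{hr,gao}. Table~\ref{tab:summary} lists the relevant bounds.

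\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Oracle & Condition on the reference function & Complexity\\\hline
\cite{approx,alpha} & Partial gradient & Quadratic & $\bigo{n\varepsilon^{-1/2}}$\\\hline
\cite{birnbaum,bbt,lfn} & Gradient & None & $\bigo{\varepsilon^{-1}}$\\\hline
\cite{hrx} & Gradient & Triangle scaling, exponent $\gamma$ & $\bigo{\varepsilon^{-1/\gamma}}$\\\hline
\cite{hrx,scieur,yamashita} & Gradient & Adaptive parameters stay bounded & $\bigo{\varepsilon^{-1/2}}$\\\hline
\cite{hr,gao} & Partial gradient & Block separable & $\bigo{n\varepsilon^{-1}}$\\\hline
\cite{gao} & Partial gradient & Translation invariance, exponent $\gamma$ & $\bigo{n\varepsilon^{-1/\gamma}}$\\\hline\hline
Theorem~\ref{thm:tsp} & Partial gradient & Separable, triangle scaling, $\gamma\ge1$ & $\bigo{n\varepsilon^{-1/2}}$\\\hline
Theorems~\ref{thm:box}, \ref{thm:lower} & Partial gradient & Separable on a box, $M(\varphi)<\infty$ & $\Theta(n\varepsilon^{-1/2})$\\\hline
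\end{tabular}
\caption{Iteration complexities for convex problems, with distance and smoothness constants suppressed.}
\label{tab:summary}
\end{table}

Acceleration in this setting has remained conditional. Hanzely, Richt\'arik and Xiao \cite{hrx} obtain the rate $k^{-\gamma}$ from a triangle scaling property. The work closest to ours is that of Gao, Lu, Liu and Chu \cite[Theorem~3]{gao}, who give the coordinate bound $(n\gamma/(k+\gamma))^\gamma D_H(u,x^0)$ under a related translation property. The Shannon and Fermi--Dirac entropies have triangle scaling exponent $1$, so neither result accelerates them. Adaptive methods \cite{hrx,scieur,yamashita} converge at the rate $k^{-2}$ provided that certain parameters generated during the run stay bounded. This is proved under bounded distortion of the local norms in \cite{scieur}, and for interior minimizers, under further conditions, in \cite{yamashita}.

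There are also obstructions. Dragomir, Taylor, d'Aspremont and Bolte \cite{dragomir} show that $1/k$ is optimal for Bregman methods when the reference function is chosen adversarially. Aguirre and Ostrovskii \cite{aguirre} prove an $\Omega(1/k)$ bound for deterministic methods and the Shannon entropy on a simplex of high dimension. We show that the answer is different on a product of intervals. Our contributions are the following.
\begin{enumerate}
\item We propose a \textit{barrier-accelerated randomized coordinate descent} (BARCD) method. It needs no line search and updates one block per iteration.
\item For separable reference functions with triangle scaling exponent $\gamma\ge1$, we replace the exponent $\gamma$ of \cite{gao} by $2$, keep the distance $D_H(u,x^0)$, and allow composite terms (Theorem~\ref{thm:tsp}). To our knowledge this is new even for $n=1$.
\item For separable reference functions on a box, we prove the accelerated rate with no scaling assumption, in terms of one constant $M(\varphi)$ per coordinate (Theorem~\ref{thm:box}).
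\item For every fixed choice of strongly convex kernels, we prove a matching lower bound for all randomized methods, when $k$ and the block dimension are large (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Preliminaries}
\textbf{Notation}. We write $\norm{d}_W^2=d^TWd$, $(t)_+=\max\{t,0\}$, $r(x)=\sum_ir_i(x_i)$ and $\cX=\prod_i\cX_i$. The partial gradient in block $i$ is $\nabla_if$. The Bregman distance of $h$ is $D_h(u,x)=h(u)-h(x)-\inn{\nabla h(x)}{u-x}$, where $h$ is extended to the boundary by lower semicontinuity. As in \cite{gao}, $D_H(u,x)=\sum_iL_iD_{h_i}(u_i,x_i)$.

\textbf{Problem Formulation}. The following conditions are in force throughout.
\begin{assump}\label{as:basic}
\begin{itemize}
\item[(i)] The function $f:\cX\to\R\cup\{\infty\}$ is convex, and it is finite and differentiable on $\inte\cX$.
\item[(ii)] Each $r_i$ is proper, convex and lower semicontinuous, and a point $x^0\in\inte\cX$ with $r(x^0)<\infty$ is given.
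\item[(iii)] Each $h_i$ is convex and $C^2$ on $\inte\cX_i$. There are $L_i>0$ such that $x_i\mapsto L_ih_i(x_i)-f(x)$ is convex on $\inte\cX_i$ whenever the other blocks are fixed in the interior.
\end{itemize}
\end{assump}
We call the geometry \textit{separable} if $\inte\cX$ is a product of open intervals $I_1,\dots,I_N$, possibly unbounded, and $h_i(x_i)=\sum_{j\in B_i}\varphi_j(x_{(j)})$ with $\varphi_j''>0$. Here $B_i$ is the index set of block $i$, and $x_{(j)}$ is the $j$-th scalar coordinate. We call $\varphi_j$ a \textit{kernel}. The function $f$ may couple all coordinates, and $r_i$ may couple those of its block.

\begin{define}[Triangle Scaling \cite{hrx}]
A kernel $\varphi$ on $I$ has triangle scaling exponent $\gamma$ if, for all $x,z,z'\in I$ and $\theta\in[0,1]$,
\begin{align}
D_\varphi\big((1-\theta)x+\theta z',(1-\theta)x+\theta z\big)\le\theta^\gamma D_\varphi(z',z).\label{eq:tsp}
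\end{align}
\end{define}
Every jointly convex Bregman distance has exponent $1$. Examples are given by the Shannon entropy $t\log t$ and the Fermi--Dirac entropy $t\log t+(1-t)\log(1-t)$.

\begin{remark}
The hypothesis of \cite[Theorem~3]{gao} is that $D_h(u+\theta(v-w),u)\le|\theta|^\gamma D_h(v,w)$ for all arguments. Taking $\theta=1$ and $v\to w$ gives $\nabla^2h(u)\preceq\nabla^2h(w)$ for all $u,w$. Read literally, the hypothesis therefore forces a $C^2$ function $h$ to be quadratic. We work with the weaker property \eqref{eq:tsp}, which does hold for the Kullback--Leibler example of \cite{gao}.
\end{remark}

\section{Barrier-Accelerated Randomized Coordinate Descent}
An accelerated method evaluates the gradient near an averaged point $v$ and takes a step from another point $z$. The difficulty is that the curvature at $v$ can be much larger than at $z$. We measure the step in a quadratic metric attached to $v$, and add a small barrier that compensates for the change of this metric.

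\begin{define}[Envelope]\label{def:env}
An envelope for block $i$ consists of positive definite matrices $W_i(v)$, $v\in\inte\cX_i$, and a function $\psi_i$ such that
\begin{itemize}
\item[(E1)] $L_i\nabla^2h_i((1-\tau)v+\tau z)\preceq W_i(v)$ for all $v,z\in\inte\cX_i$ and $\tau\in[0,1/3]$;
\item[(E2)] $v\mapsto\norm{d}^2_{W_i(v)}$ is convex for every $d$;
\item[(E3)] $\psi_i$ is convex and differentiable on $\inte\cX_i$, and tends to $\infty$ at every boundary point.
\end{itemize}
Its price $\Omega_i(u_i)$ at $u_i\in\cX_i$ is the smallest number in $[0,\infty]$ such that
\begin{align}
\norm{u_i-z}^2_{W_i(z)}+\inn{\nabla\psi_i(z)}{u_i-z}\le\Omega_i(u_i)\qquad\forall z\in\inte\cX_i.\label{eq:price}
\end{align}
\end{define}
The price can be finite even if both $W_i$ and $\psi_i$ blow up at $u_i$. Explicit envelopes are given in the next section.

Fix probabilities $p_1,\dots,p_n>0$ with minimum $p_{\min}$, and put
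\begin{align}
m=\frac9{p_{\min}},\qquad\theta_k=\frac3{k+m+3},\qquad\tau_{k,i}=\frac{\theta_k}{p_i}\le\frac13.
\end{align}
Given $y^k$ and $z^k$, define for every block $i$
\begin{align}
v_i^k&=\frac{y_i^k-\tau_{k,i}z_i^k}{1-\tau_{k,i}},\label{eq:v}\\
\tilde z_i^{k+1}&=\argmin_{s\in\inte\cX_i}\;\inn{\nabla_if(y^k)}{s}+r_i(s)+\frac{\tau_{k,i}}2\norm{s-z_i^k}^2_{W_i(v_i^k)}+\tau_{k,i}^2\psi_i(s).\label{eq:z}
\end{align}
Algorithm~\ref{alg} computes these vectors only for the sampled block.

\begin{algorithm}[h]
\caption{Barrier-Accelerated Randomized Coordinate Descent (BARCD).}\label{alg}
Set $z^0=x^0$.\\
\For{$k=0,1,\dots$}{
$y^k=(1-\theta_k)x^k+\theta_kz^k$\\
Draw a block $i$ with probability $p_i$, independently of the past\\
Set $z_i^{k+1}=\tilde z_i^{k+1}$ by \eqref{eq:v} and \eqref{eq:z}, and $z_j^{k+1}=z_j^k$ for $j\ne i$\\
$x^{k+1}=y^k+\tau_{k,i}(z^{k+1}-z^k)$
}
\end{algorithm}

The coupling of the three sequences is that of Fercoq and Richt\'arik \cite{approx}, in the nonuniform form of Qu and Richt\'arik \cite{alpha}. The new part is the subproblem \eqref{eq:z}. Vanishing barriers are familiar from interior point methods, and logarithmic barriers are combined with changing quadratic metrics in online portfolio selection \cite{luo}. A second Legendre function is also used, in a different way, in \cite{yamashita}.

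\section{Convergence Analysis of BARCD}
We first record that $v^k$ is a slowly moving average of the points $z^k$. All proofs are in the Appendix.
\begin{lemma}\label{lem:avg}
The iterates are well defined, and $x^k,y^k,z^k,v^k$ lie in $\inte\cX\cap\operatorname{dom}r$. For all $k\ge0$ and all $i$,
\begin{align}
x_i^{k+1}=(1-\tau_{k,i})v_i^k+\tau_{k,i}z_i^{k+1},\qquad v_i^{k+1}=(1-\alpha_{k,i})v_i^k+\alpha_{k,i}z_i^{k+1},\label{eq:avg}
\end{align}
where $(1-\alpha_{k,i})(1-\tau_{k+1,i})=(1-\theta_{k+1})(1-\tau_{k,i})$ and $\theta_{k+1}\le\alpha_{k,i}\le\frac76\theta_{k+1}$.
\end{lemma}

Fix $u\in\cX$ with $F(u)<\infty$. Put $v^{-1}=x^0$, $\hat r^0=r(x^0)$ and $\hat r^{k+1}=\sum_i[(1-\tau_{k,i})r_i(v_i^k)+\tau_{k,i}r_i(z_i^{k+1})]$. Our potential is
\begin{align}
P_k=f(x^k)+\hat r^k-F(u)+\sum_{i=1}^n\Big[\frac{\tau_{k,i}^2}2\norm{u_i-z_i^k}^2_{W_i(v_i^{k-1})}+\tau_{k,i}^3\norm{u_i-z_i^k}^2_{W_i(z_i^k)}\Big].
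\end{align}
The last term is a reserve. It pays for the growth of the metric while block $i$ waits to be sampled, and the barrier refills it when the block is updated.
\begin{lemma}\label{lem:step}
Let $\E_k$ denote expectation over the block drawn at iteration $k$. Then
\begin{align}
\E_k[P_{k+1}]\le(1-\theta_k)P_k+\theta_k^3\sum_{i=1}^n\frac{\Omega_i(u_i)}{p_i^2}.
\end{align}
\end{lemma}
Solving this recursion gives the general rate.
\begin{theorem}\label{thm:main}
Let $\zeta_k=\min\{1,10/(p_{\min}k)\}$. For any envelopes, any $u\in\cX$ with $F(u)<\infty$, and all $k\ge1$,
\begin{align}
\E[F(x^k)]-F(u)\le\frac{27}{k^2}\sum_{i=1}^n\frac{\Omega_i(u_i)}{p_i^2}+\zeta_k^3E_0(u),
\end{align}
where $E_0(u)=(F(x^0)-F(u))_++\frac1{10}\sum_i\norm{u_i-x_i^0}^2_{W_i(x_i^0)}$.
\end{theorem}
In a separable geometry we build envelopes one coordinate at a time. The matrix $W_i$ is then diagonal and $\psi_i$ is a sum of scalar functions.

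\subsection{Kernels with triangle scaling}
Consider one coordinate, with kernel $\varphi$, block constant $L$ and initial value $c$. Reflect it if necessary, so that its interval is $(c-\ell,c+R)$ with $0<\ell\le R\le\infty$. For a parameter $K\ge1$, and with $1/\infty=0$, set
\begin{align}
W(c+\xi)=\frac{3L\varphi''(c)}2\Big[\frac1{1+\xi/\ell}+\frac1{1-\xi/R}\Big],\qquad
\psi'(c+\xi)=\frac{3L\varphi''(c)}2\Big[\frac{(K+1)\xi}{1+\xi/\ell}+\frac{2\xi}{1-\xi/R}\Big].\label{eq:envtsp}
\end{align}
\begin{theorem}\label{thm:tsp}
Suppose that the geometry is separable and that every kernel has a triangle scaling exponent $\gamma\ge1$. Run Algorithm~\ref{alg} with \eqref{eq:envtsp} and $p_i=1/n$. Then, for all $k\ge1$,
\begin{align}
\E[F(x^k)]-F(u)\le900K\Big(\frac nk\Big)^2D_H(u,x^0)+\Big(\frac{10n}k\Big)^3(F(x^0)-F(u))_+
\end{align}
for every $u\in\cX$ with $F(u)<\infty$ and $|u_{(j)}-x^0_{(j)}|\le K\operatorname{dist}(x^0_{(j)},\partial I_j)$ for all $j$.
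\end{theorem}
If $\cX$ is a box with center $x^0$, or if $\cX=\R^N$, then $K=1$ covers every $u$. On the nonnegative orthant, the condition reads $u\le(K+1)x^0$. Some dependence on $F(x^0)-F(u)$ is unavoidable with independent sampling: a linear $f$ allows arbitrarily small $L_i$, and for $n>1$ a block may never be drawn.

\subsection{Arbitrary kernels on a box}
For a kernel $\varphi$ on a bounded interval $(a,b)$, define
\begin{align}
M(\varphi)=\sup_{a<t<b}(t-a)(b-t)\varphi''(t).
\end{align}
Both entropies have $M=1$ on $(0,1)$. Burg's entropy $-\log t$ has $M=(b-a)^2/(4ab)$ when $a>0$. When $M(\varphi)$ is finite, we use
\begin{align}
W(t)=\frac{3LM(\varphi)}{2(t-a)(b-t)},\qquad\psi(t)=-\frac{3LM(\varphi)}2\log\big[(t-a)(b-t)\big].\label{eq:envbox}
\end{align}
\begin{theorem}\label{thm:box}
Suppose that the geometry is separable, that $\cX$ is bounded, and that $M_i=L_i\sum_{j\in B_i}M(\varphi_j)$ is finite for every $i$. Run Algorithm~\ref{alg} with \eqref{eq:envbox}. Then, for all $u\in\cX$ with $F(u)<\infty$ and all $k\ge1$,
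\begin{align}
\E[F(x^k)]-F(u)\le\frac{41}{k^2}\sum_{i=1}^n\frac{M_i}{p_i^2}+\zeta_k^3E_0(u).
\end{align}
For $p_i\propto M_i^{1/3}$, the first term equals $41(\sum_iM_i^{1/3})^3/k^2$. If $x^0$ is the center of $\cX$, then $E_0(u)\le(F(x^0)-F(u))_++\sum_iM_i$.
\end{theorem}
The cube-root rule is the analogue of the Euclidean one in \cite{alpha}. Averaging it with the uniform distribution costs at most a factor $4$ in the first term and ensures $\zeta_k\le20n/k$.

\section{Optimality of BARCD}
We now show that $M(\varphi)$ is the right constant for each individual kernel. A \textit{$k$-query method} is a randomized algorithm that adaptively requests at most $k$ partial gradients $\nabla_if(x)$, with $x\in\inte\cX$, and returns some $\hat x\in\cX$. No span condition is imposed.

The hard function for one block reveals at most one hidden direction per query. Its skeleton is the shifted maximum of Nemirovski, in a smoothed form as in \cite{guzman,aguirre}, with random directions as in \cite{woodworth}. Two features adapt it to a given kernel. The hidden directions are skewed, so that they fit in the box around an off-center point. Also, a penalty switches the maximum off wherever the kernel might not have enough curvature to support it.

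\begin{lemma}\label{lem:hard}
Let $\varphi$ be $C^2$ on a bounded interval $(a,b)$ with $\inf\varphi''>0$. Let $c\in(a,b)$ and $\mu=(c-a)(b-c)\varphi''(c)$. There are $T_0,C$ such that, for every integer $T\ge T_0$ and all large $d$, one can construct
\begin{itemize}
\item independent, finitely valued random vectors $e_1,\dots,e_T\in\R^d$,
\item open sets $\cU_1,\dots,\cU_T\subset\R^d$, where $\cU_j$ depends only on $e_j$,
\item convex functions $f^1,\dots,f^T:\R^d\to\R$, where $f^l$ depends only on $e_1,\dots,e_l$,
\end{itemize}
with the following properties.
\begin{itemize}
\item[(i)] On $(a,b)^d$, the function $f^T$ is differentiable and $\sum_j\varphi(x_{(j)})-f^T(x)$ is convex. On $[a,b]^d$, we have $\max f^T-\min f^T\le CdT^{-3/2}$.
\item[(ii)] $f^T=f^l$ on $\cU_l\cap\dots\cap\cU_T$.
\item[(iii)] The point $u=c\mathbf1+\sum_je_j$ lies in $[a,b]^d$, and $f^T(x)-f^T(u)\ge d\mu/(800T^2)$ for $x\in\cU_T$.
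\item[(iv)] $\max_j\sup_{x\in[a,b]^d}\Pr(x\notin\cU_j)\to0$ as $d\to\infty$.
\end{itemize}
\end{lemma}

We place one such function in each block. Direct sums are used in the same way for Euclidean lower bounds in \cite{hannah}.
\begin{theorem}\label{thm:lower}
For $i=1,\dots,n$, let $\varphi_i$ be $C^2$ on a bounded interval $(a_i,b_i)$ with $\inf\varphi_i''>0$, and let $L_i>0$ and $0<\mu_i<M(\varphi_i)\le\infty$. Let $\cX_i=[a_i,b_i]^d$ carry the kernel $\varphi_i$ in each coordinate, and let $r=0$. There is $k_0$ such that, for all $k\ge k_0$ and $d\ge d_0(k)$, every $k$-query method has
\begin{align}
\E[f(\hat x)]-\min_\cX f\ge\frac1{30000\,k^2}\Big(\sum_{i=1}^n(dL_i\mu_i)^{1/3}\Big)^3
\end{align}
for some continuous $f$ that satisfies Assumption~\ref{as:basic} and $\max_\cX f-\min_\cX f\le d$.
\end{theorem}
Here $M_i=dL_iM(\varphi_i)$. If these numbers are finite, Theorem~\ref{thm:box} gives the error $41(\sum_iM_i^{1/3})^3/k^2+\bigo{d/k^3}$ on the same class, so the bounds match up to an absolute factor. If some $M(\varphi_i)$ is infinite, then $\mu_i$ is arbitrary, and no method achieves $\bigo{d/k^2}$ uniformly in $d$. This happens for Burg's entropy on $(0,1)$. It also happens for $-\sqrt{1-t^2}$ on $(-1,1)$, although Bregman distances from the center are bounded in that case.

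\begin{remark}\label{rem:K}
For the Shannon entropy, no method satisfies the bound of Theorem~\ref{thm:tsp} with $900K$ replaced by $o(K/\log K)$. The proof is in the Appendix. This agrees with the lower bound of \cite{aguirre}, since on a simplex $K$ grows with the dimension.
\end{remark}

\section{Efficient implementation}
The change of variables of \cite{leesidford,approx} removes the full-dimensional operations from Algorithm~\ref{alg}.
\begin{prop}\label{prop:eff}
Let $\pi_k=\prod_{l=0}^k(1-\theta_l)$, $w^0=0$ and $w^{k+1}=w^k-(1-\tau_{k,i})(z^{k+1}-z^k)/\pi_k$, where $i$ is the block drawn at iteration $k$. Then $y^k=z^k+\pi_kw^k$ and $x^{k+1}=z^{k+1}+\pi_kw^{k+1}$.
\end{prop}
It therefore suffices to store $z^k$, $w^k$ and $\pi_k$, and to modify one block per iteration. If $f$ depends on $x$ through $Ax$, one also maintains $Az^k$ and $Aw^k$. When $r_i$ is linear, the subproblem \eqref{eq:z} with either of our envelopes splits into scalar equations of degree at most three.

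\section{An Application}
We illustrate the constants on the relative-entropy regression problem considered in \cite{gao}, which minimizes $f(x)=D_{\mathrm{KL}}(Ax,b)$ over $x\ge0$. Assume that $b>0$ and that $A\ge0$ has no zero row or column, and take scalar blocks. Put $L_j=\sum_la_{lj}$ and $\beta_j=\sum_{l:a_{lj}>0}b_l$. Since $\partial_j^2f(x)=\sum_la_{lj}^2/(Ax)_l\le L_j/x_j$, Assumption~\ref{as:basic} holds with the Shannon entropy.

A minimizer $x^*$ exists by coercivity. If $x_j^*>0$, optimality and the log-sum inequality give
\begin{align*}
0=\sum_{l:a_{lj}>0}a_{lj}\log\frac{(Ax^*)_l}{b_l}\ge\sum_{l:a_{lj}>0}a_{lj}\log\frac{a_{lj}x_j^*}{b_l}\ge L_j\log\frac{L_jx_j^*}{\beta_j}.
\end{align*}
We may thus take $\cX_j=[0,\beta_j/L_j]$, for which $M_j=\beta_j$. If every row of $A$ has at most $s$ nonzero entries, the leading term in Theorem~\ref{thm:box} with uniform sampling is at most $41n^2s\norm b_1/k^2$. It does not depend on the size of the entries of $A$.

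\section{Conclusion}
For separable reference functions, a triangle scaling exponent between $1$ and $2$ does not limit the rate of randomized coordinate descent on a box. A moving metric and a vanishing barrier give the complexity $\bigo{n\varepsilon^{-1/2}}$. For strongly convex kernels, $M(\varphi)$ decides whether this is possible uniformly in the dimension, and with which constant. Our lower bound needs blocks of large dimension, so optimality for scalar blocks remains open. We have not addressed the nonconvex and strongly convex results of \cite{gao}.

\appendix
\subsection{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
We argue by induction, starting from $x^0=y^0=z^0=v^0$. Extend the objective in \eqref{eq:z} by $\infty$ outside $\inte\cX_i$. It is proper and strongly convex, and it is lower semicontinuous by (E3). Hence it has a unique minimizer, which lies in $\inte\cX_i\cap\operatorname{dom}r_i$.

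Every block, sampled or not, satisfies $x_i^{k+1}=y_i^k+\tau_{k,i}(z_i^{k+1}-z_i^k)$. With \eqref{eq:v}, this gives the first identity in \eqref{eq:avg}. The second follows from
\begin{align*}
(1-\tau_{k+1,i})(v_i^{k+1}-z_i^{k+1})=y_i^{k+1}-z_i^{k+1}=(1-\theta_{k+1})(1-\tau_{k,i})(v_i^k-z_i^{k+1}).
\end{align*}
Since $\tau_{k,i}-\tau_{k+1,i}=\tau_{k,i}\theta_{k+1}/3$, we have $1-\alpha_{k,i}=(1-\theta_{k+1})(1-\epsilon)$ with
\begin{align*}
0\le\epsilon=\frac{\tau_{k,i}\theta_{k+1}}{3(1-\tau_{k+1,i})}\le\frac{\theta_{k+1}}6.
\end{align*}
This proves the bounds on $\alpha_{k,i}$. In particular, $x^{k+1}$, $v^{k+1}$ and $y^{k+1}$ are blockwise convex combinations of points of $\inte\cX\cap\operatorname{dom}r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
We may assume that the prices $\Omega_i=\Omega_i(u_i)$ are finite. Drop the index $k$, and write $g=\nabla f(y)$, $\tilde z=\tilde z^{k+1}$ and $\Delta=\tilde z-z$. Recall that $p_i\tau_i=\theta$.

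If block $i$ is drawn, the segment from $y_i$ to $x_i^{k+1}$ consists of the points $(1-\tau_i)v_i+\tau_i(z_i+s\Delta_i)$ with $s\in[0,1]$. By (E1), $L_iD_{h_i}(x_i^{k+1},y_i)\le\frac12\tau_i^2\norm{\Delta_i}^2_{W_i(v_i)}$. Assumption~\ref{as:basic}(iii) then gives
\begin{align}
\E_k[f(x^{k+1})]\le f(y)+\theta\sum_i\Big[\inn{g_i}{\Delta_i}+\frac{\tau_i}2\norm{\Delta_i}^2_{W_i(v_i)}\Big].\label{eq:a1}
\end{align}
Lemma~\ref{lem:avg} and convexity of $r_i$ give $\sum_i[(1-\tau_i)r_i(v_i)+\tau_ir_i(z_i)]\le(1-\theta)\hat r^k+\theta r(z)$, with equality for $k=0$. The quantity $\E_k[\hat r^{k+1}]$ equals the left side plus $\theta(r(\tilde z)-r(z))$. Therefore
\begin{align}
\E_k[\hat r^{k+1}]\le(1-\theta)\hat r^k+\theta r(\tilde z).\label{eq:a2}
\end{align}
Put
\begin{align*}
A_i=\norm{u_i-z_i}^2_{W_i(v_i)},\quad\tilde A_i=\norm{u_i-\tilde z_i}^2_{W_i(v_i)},\quad C_i=\norm{u_i-z_i}^2_{W_i(z_i)},\quad\tilde C_i=\norm{u_i-\tilde z_i}^2_{W_i(\tilde z_i)}.
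\end{align*}
The optimality of $\tilde z_i$ in the direction $u_i-\tilde z_i$, followed by \eqref{eq:price}, yields
\begin{align}
\inn{g_i}{\tilde z_i-u_i}+r_i(\tilde z_i)-r_i(u_i)&\le\tau_i\inn{W_i(v_i)\Delta_i}{u_i-\tilde z_i}+\tau_i^2\inn{\nabla\psi_i(\tilde z_i)}{u_i-\tilde z_i}\nonumber\\
&\le\frac{\tau_i}2\big(A_i-\tilde A_i-\norm{\Delta_i}^2_{W_i(v_i)}\big)+\tau_i^2(\Omega_i-\tilde C_i).\label{eq:a3}
\end{align}
Since $\theta(u-z)=(1-\theta)(x-y)+\theta(u-y)$, convexity gives $f(y)+\theta\inn g{u-z}\le(1-\theta)f(x)+\theta f(u)$. Let $G_k=f(x^k)+\hat r^k-F(u)$. Combining the last inequality with \eqref{eq:a1}--\eqref{eq:a3}, we get
\begin{align*}
\E_k[G_{k+1}]\le(1-\theta)G_k+\sum_ip_i\Big[\frac{\tau_i^2}2(A_i-\tilde A_i)+\tau_i^3(\Omega_i-\tilde C_i)\Big].
\end{align*}
The two squared norms of block $i$ in $P_{k+1}$ have expectations $(1-p_i)A_i+p_i\tilde A_i$ and $(1-p_i)C_i+p_i\tilde C_i$. As $\tau_{k+1,i}\le\tau_i$, it follows that
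\begin{align}
\E_k[P_{k+1}]\le(1-\theta)G_k+\sum_i\Big[\frac{\tau_i^2}2A_i+(1-p_i)\tau_i^3C_i+\frac{\theta^3}{p_i^2}\Omega_i\Big].\label{eq:a4}
\end{align}
By (E2) and Lemma~\ref{lem:avg},
\begin{align*}
A_i\le(1-\theta)\norm{u_i-z_i}^2_{W_i(v_i^{k-1})}+\tfrac76\theta C_i.
\end{align*}
This also holds for $k=0$, where the three norms coincide. After substitution in \eqref{eq:a4}, the coefficient of $C_i$ is $\tau_i^3(1-\frac5{12}p_i)$. It is at most $\tau_i^3(1-\theta)$ because $\theta\le p_i/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $S=\sum_i\Omega_i(u_i)/p_i^2$ and $\Gamma_k=(k+m)(k+m+1)(k+m+2)$. Then $\Gamma_{k+1}(1-\theta_k)=\Gamma_k$ and $\Gamma_{k+1}\theta_k^3\le27$. Lemma~\ref{lem:step} gives
\begin{align*}
\Gamma_k\E[P_k]\le\Gamma_0P_0+27kS.
\end{align*}
We have $P_k\ge F(x^k)-F(u)$ by \eqref{eq:avg}, and $P_0\le E_0(u)$ because $\frac1{18}+\frac1{27}<\frac1{10}$. Finally, $\Gamma_k\ge\max\{k^3,\Gamma_0\}$ and $\Gamma_0\le(m+1)^3\le(10/p_{\min})^3$. Dividing by $\Gamma_k$ proves the claim.
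\end{proof}

\subsection{Proof of Theorem~\ref{thm:tsp}}
\begin{proof}
Fix a coordinate and write $w_0=\varphi''(c)$. Divide \eqref{eq:tsp} by $(z'-z)^2$ and let $z'\to z$. Since $\gamma\ge1$, this gives $\theta\varphi''((1-\theta)x+\theta z)\le\varphi''(z)$. We apply this first with $z=c$, and then with $(1-\theta)x+\theta z=c$, each time letting $x$ tend to an end of the interval. Using $\ell\le R$, we obtain
\begin{align}
\frac{w_0}{1+|\xi|/\ell}\le\varphi''(c+\xi)\le\frac{w_0}{\min\{1+\xi/\ell,\,1-\xi/R\}}.\label{eq:two}
\end{align}
A positive concave function $\lambda$ has a convex reciprocal, and it satisfies $\lambda((1-\tau)v+\tau z)\ge\frac23\lambda(v)$ for $\tau\le\frac13$. So the upper bound in \eqref{eq:two} gives (E1) for \eqref{eq:envtsp}, and (E2) holds as well. The function $\psi'$ is increasing and has a simple pole at each finite endpoint, which gives (E3).

To bound the price we use the following inequality. If $B\ge2$, $0\le1+\sigma\delta\le B$ and $1+\sigma\xi>0$, then
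\begin{align}
\frac{(\delta-\xi)^2+B\xi(\delta-\xi)}{1+\sigma\xi}\le\frac{B^2\delta^2}{2(B-1)+(B-2)\sigma\delta}.\label{eq:scalar}
\end{align}
For $\sigma\ne0$, put $U=1+\sigma\delta$, $Z=1+\sigma\xi$, $P=(B-1)U$ and $Q=B-U$. The left side, multiplied by $\sigma^2$, equals
\begin{align*}
P+Q-\frac{UQ}Z-(B-1)Z\le(\sqrt P-\sqrt Q)^2\le\frac{(P-Q)^2}{P+Q}.
\end{align*}
Since $P-Q=B\sigma\delta$ and $P+Q=2(B-1)+(B-2)\sigma\delta$, this is \eqref{eq:scalar}. The case $\sigma=0$ follows by continuity.

Let the coordinate of $u$ be $c+\delta$, and let $s=\delta/\ell\in[-1,K]$. We may apply \eqref{eq:scalar} with $(\sigma,B)=(1/\ell,K+1)$, and also with $(-1/R,2)$ because $|\delta|\le R$. The price of this coordinate is therefore at most
\begin{align*}
\frac{3Lw_0}2\Big[\frac{(K+1)^2\delta^2}{2K+(K-1)s}+2\delta^2\Big]\le\frac{6(K+1)Lw_0\delta^2}{1+|s|}.
\end{align*}
Here we used $1+|s|\le K+1$ and $2K+(K-1)s\ge\frac12(K+1)(1+|s|)$. The latter holds at $s=-1$ and $s=K$, and between them by convexity of its right side. The lower bound in \eqref{eq:two} gives $D_\varphi(c+\delta,c)\ge w_0\delta^2/(2(1+|s|))$. Summing over coordinates,
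\begin{align*}
\sum_i\Omega_i(u_i)\le12(K+1)D_H(u,x^0)\le24KD_H(u,x^0).
\end{align*}
Since $\nabla\psi_i(x_i^0)=0$, \eqref{eq:price} shows that $\norm{u_i-x_i^0}^2_{W_i(x_i^0)}\le\Omega_i(u_i)$. Also $\zeta_k^3\le(10n/k)^2$. In Theorem~\ref{thm:main}, the total coefficient of $\sum_i\Omega_i(u_i)$ is thus at most $37n^2/k^2$, and $37\cdot24\le900$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:box}}
\begin{proof}
Fix a coordinate, and let $\lambda(t)=(t-a)(b-t)$. This function is positive and concave on $(a,b)$, and $\varphi''\le M(\varphi)/\lambda$. As in the previous proof, (E1) and (E2) follow, and (E3) is clear. We have $\psi'(z)=W(z)(2z-a-b)$. Hence, for $u\in[a,b]$,
\begin{align*}
W(z)(u-z)^2+\psi'(z)(u-z)=W(z)\big(\lambda(z)-\lambda(u)\big)\le\tfrac32LM(\varphi).
\end{align*}
Thus $\Omega_i(u_i)\le\frac32M_i$, and Theorem~\ref{thm:main} applies. At the center $\nabla\psi_i$ vanishes, so the bound on $E_0(u)$ follows from \eqref{eq:price}.
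\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
\textit{Parameters.} By reflection, assume that $\ell=c-a\le R=b-c$. Put $w_0=\varphi''(c)$. Since $\varphi''$ is continuous at $c$ and bounded away from zero, there is $\kappa\ge1$ with
\begin{align}
\frac{w_0}{\varphi''(t)}\le\min\Big\{\kappa,\;2+\kappa\frac{(t-c)^2}{R^2}\Big\}\qquad\forall t\in(a,b).\label{eq:kappa}
\end{align}
Let $T\ge T_0=512\kappa^3$, and set
\begin{align*}
\rho=\frac1{32\kappa},\qquad\eta=\frac1{4T},\qquad\epsilon=\frac{\rho^2}T,\qquad q=1+\lceil R/\ell\rceil,\qquad g=\Big\lfloor\frac d{Tq}\Big\rfloor,
\end{align*}
where $d\ge Tq$. Note that $\eta\kappa\le1$ and $\epsilon\le\eta/256$.

\textit{Hidden vectors.} Choose disjoint index sets $J_1,\dots,J_T$, each made of $g$ groups of $q$ coordinates. The remaining coordinates are ignored. The vector $e_j$ is supported on $J_j$. Independently in each group, it equals $R$ at one uniformly random position and $-R/(q-1)\ge-\ell$ at the others. Each entry has mean zero, and $u=c\mathbf1+\sum_je_j\in[a,b]^d$. The number $\nu=\norm{e_j}^2=gqR^2/(q-1)$ satisfies
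\begin{align}
\nu\ge gR^2,\qquad\frac{d\ell R}{4T}\le\nu\le\frac{d\ell R}T.\label{eq:nu}
\end{align}
Let $y$ be the restriction of $x-c\mathbf1$ to $\bigcup_jJ_j$, and let $y_j$ be its restriction to $J_j$. Write $|y|^2=\norm y^2/\nu$ and $s_j(y)=e_j^Ty/\nu$. The vectors $e_j$ are orthonormal for $|\cdot|$. Define $\cU_j=\{x:|s_j(y)|<\epsilon\}$.

For a fixed $x\in[a,b]^d$, each group contributes to $e_j^Ty$ an independent centered term of size at most $2R^2$. So $s_j(y)$ has variance at most $4gR^4/\nu^2\le4/g$. Chebyshev's inequality proves (iv).

\textit{The functions.} For $\omega\in\R$ and $t\in[0,1]^T$, define
\begin{align*}
\chi(\vartheta,s)&=\max_{0\le\lambda\le1}\Big\{\lambda(\vartheta-s)-\frac\eta4\lambda^2(1+\kappa s)\Big\},\\
G(y,t)&=\sqrt{1+\rho^{-2}\Big|y-\sum\nolimits_jt_je_j\Big|^2}+\frac1T\sum_jt_j,\\
\cL(y,\omega,t)&=-\omega+\sum_{j=1}^T\chi(\omega-j\eta,s_j(y))+\frac12\big(\omega+G(y,t)-3\big)_+^2.
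\end{align*}
The function $\chi$ is a maximum of affine functions. It is nonnegative and nondecreasing in $\vartheta$. The expression in braces is at most $\lambda(\vartheta-s+(-s)_+)$, so
\begin{align}
\chi(\vartheta,s)=0\quad\text{if }\vartheta\le\min\{s,2s\}.\label{eq:off}
\end{align}
The function $\cL$ is jointly convex, and coercive in $\omega$. Hence $\Phi(y)=\min_{\omega,t}\cL(y,\omega,t)$ is attained, finite and convex. Define $\cL^l$ and $\Phi^l$ in the same way, keeping only the terms $\chi$ with $j\le l$ and fixing $t_j=0$ for $j>l$. Finally, put
\begin{align*}
f^l(x)=\frac{w_0\nu}{100T}\Phi^l(y).
\end{align*}

\textit{Proof of (iii).} At $y=\sum_je_j$, the choice $\omega=1$, $t=\mathbf1$ gives $\Phi\le-1$. If $|s_T(y)|<\epsilon$, take $\lambda=1$ in the $T$-th term and drop the other nonnegative terms. This gives $\Phi(y)\ge-T\eta-\epsilon-\eta/2\ge-\frac12$. The gap in $f^T$ is at least $w_0\nu/(200T)$, which is at least $d\mu/(800T^2)$ by \eqref{eq:nu}.

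\textit{Proof of (ii).} Suppose that $|s_j|<\epsilon$ for all $j\ge l$. For these $j$ we have $\partial G/\partial t_j\ge-\epsilon/\rho^2+1/T=0$. We may therefore fix $t_j=0$ for $j>l$ when minimizing $\cL$. Let $\bar\omega=(l+1)\eta-2\epsilon$. For $\omega\le\bar\omega$, the terms with $j>l$ vanish by \eqref{eq:off}, so $\cL=\cL^l$. For $\omega\ge\bar\omega$,
\begin{align*}
\omega-l\eta-s_l\ge\eta-3\epsilon\ge\frac\eta2(1+\kappa s_l)>0.
\end{align*}
The maximum in the $l$-th term is then attained at $\lambda=1$, and this term has slope $1$ in $\omega$. Thus both $\cL$ and $\cL^l$ are nondecreasing in $\omega$ on $[\bar\omega,\infty)$, and their minima agree.

\textit{Proof of (i).} Since $G\ge1$, we have $\Phi\ge\min_\omega\{-\omega+\frac12(\omega-2)_+^2\}=-\frac52$. The choice $t=0$, $\omega=-|y|/\rho$ gives $\Phi(y)\le|y|/\rho$, and $|y|^2\le Tq$ on the box. With \eqref{eq:nu}, this proves the bound on $\max f^T-\min f^T$.

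Now fix $x\in(a,b)^d$ and a minimizer $(\omega,t)$ of $\cL(y,\cdot,\cdot)$. Then
\begin{align}
\omega+G(y,t)-3\le1,\label{eq:res}
\end{align}
since otherwise a small decrease of $\omega$ would decrease $\cL$. For a perturbation $\delta$, put $Q_j=(w_0\nu)^{-1}\sum_{i\in J_j}\varphi''(x_{(i)})\delta_{(i)}^2$. The entries of $e_j$ are bounded by $R$, so the Cauchy--Schwarz inequality and \eqref{eq:kappa} give
\begin{align}
s_j(\delta)^2\le(2+\kappa|y_j|^2)Q_j,\qquad|\delta|^2\le\kappa\sum_jQ_j.\label{eq:cs}
\end{align}
We use $\Phi(y+\delta)\le\cL(y+\delta,\omega,t)$. We will bound each term on the right by its value at $\delta=0$, a linear function of $\delta$, and a remainder.

The function $G(\cdot,t)$ is $\rho^{-1}$-Lipschitz, and its Hessian is at most $\rho^{-2}$, both for $|\cdot|$. Combine this with \eqref{eq:res} and the inequality $\frac12(A+\Delta)_+^2\le\frac12A_+^2+A_+\Delta+\frac12\Delta^2$. The remainder of the last term of $\cL$ is then at most
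\begin{align*}
|\delta|^2/\rho^2\le1024\kappa^3\sum_jQ_j\le2T\sum_jQ_j.
\end{align*}

Consider the $j$-th term $\chi$, and write $s_j=s_j(y)$. If $\omega-j\eta<\min\{s_j,2s_j\}$, it vanishes for small $\delta$ by \eqref{eq:off}. Otherwise, let $D=|y-\sum_it_ie_i|$. Then $|s_j-t_j|\le D$, so $s_j\ge-D$ and $\omega\ge-2D$. As $G\ge D/\rho$, inequality \eqref{eq:res} gives $(32\kappa-2)D\le4$. Hence $D\le1/(4\kappa)$ and $1+\kappa s_j\ge\frac34$. Moreover, $|y_j|^2\le2t_j^2+2D^2\le2(s_j+D)+2D^2$, so
\begin{align}
2+\kappa|y_j|^2\le2(1+\kappa s_j)+\tfrac58\le3(1+\kappa s_j).\label{eq:live}
\end{align}
Let $\lambda_*$ attain the maximum that defines $\chi(\omega-j\eta,s_j)$. By strong concavity, the value at any $\lambda\in[0,1]$ is smaller by at least $\frac\eta4(1+\kappa s_j)(\lambda-\lambda_*)^2$. Replacing $s_j$ by $s_j+s_j(\delta)$ subtracts $s_j(\delta)(\lambda+\eta\kappa\lambda^2/4)$, and the factor in parentheses is $2$-Lipschitz in $\lambda$. The remainder is thus at most
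\begin{align*}
\max_{\xi\ge0}\Big\{2|s_j(\delta)|\xi-\frac\eta4(1+\kappa s_j)\xi^2\Big\}=\frac{4s_j(\delta)^2}{\eta(1+\kappa s_j)}\le48TQ_j,
\end{align*}
by \eqref{eq:cs} and \eqref{eq:live}.

The remainders add up to at most $50T\sum_jQ_j$. So there is a vector $\zeta$ such that, for all small $\delta$,
\begin{align*}
f^T(x+\delta)\le f^T(x)+\inn\zeta\delta+\frac12\sum_i\varphi''(x_{(i)})\delta_{(i)}^2.
\end{align*}
The convex function $f^T$ can then have no subgradient at $x$ other than $\zeta$, so it is differentiable. Let $\phi$ be the restriction of $\sum_i\varphi(x_{(i)})-f^T(x)$ to a line. The same bound shows that $\liminf_{\xi\to0}\xi^{-2}[\phi(s+\xi)+\phi(s-\xi)-2\phi(s)]\ge0$ at every $s$. For any $\beta>0$, the difference between $\phi(s)+\beta s^2$ and an affine function therefore has no interior local maximum. Thus $\phi(s)+\beta s^2$ lies below its chords. Letting $\beta\to0$ shows that $\phi$ is convex.
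\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\sigma_i=(L_i\mu_i)^{1/3}$, $\Sigma=\sum_i\sigma_i$ and $T_i=\lceil2k\sigma_i/\Sigma\rceil$. For large $k$, we have $T_i\le3k\sigma_i/\Sigma$. Apply Lemma~\ref{lem:hard} independently to each block, with $T=T_i$ and a point $c_i$ at which $(c_i-a_i)(b_i-c_i)\varphi_i''(c_i)\ge\mu_i$. Put $f(x)=\sum_iL_if_i^{T_i}(x_i)$. By part (i), $f$ satisfies Assumption~\ref{as:basic}, and $\max_\cX f-\min_\cX f\le d$ when $k$ is large.

Fix the random seed of the method. Consider a simulated run, in which the $l$-th query to block $i$ is answered by the least-norm subgradient of $L_if_i^{\min\{l,T_i\}}$. For $l\le T_i$, let $x^{i,l}$ be the $i$-th block of that query, or of the output if block $i$ receives fewer than $l$ queries. The point $x^{i,l}$ is determined by the hidden vectors of the other blocks and the first $l-1$ hidden vectors of block $i$. It is therefore independent of the sets $\cU_{i,j}$ with $j\ge l$. By part (iv) and a union bound, the event
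\begin{align*}
x^{i,l}\in\cU_{i,j}\quad\text{for all $i$ and all }l\le j\le T_i
\end{align*}
has probability tending to one as $d\to\infty$, uniformly over methods and seeds. Take $d$ so large that this probability is at least $\frac12$.

On this event, part (ii) shows that every simulated answer is the true partial gradient. The simulated and true runs then coincide. Let $\mathcal B$ be the set of blocks that receive fewer than $T_i$ queries. Since $\sum_{i\notin\mathcal B}T_i\le k$, we have $\sum_{i\in\mathcal B}\sigma_i\ge\Sigma/2$. For $i\in\mathcal B$, the output satisfies $\hat x_i=x^{i,T_i}\in\cU_{i,T_i}$. As $f$ is block separable, part (iii) gives
\begin{align*}
f(\hat x)-\min_\cX f\ge\sum_{i\in\mathcal B}\frac{d\sigma_i^3}{800T_i^2}\ge\frac{d\Sigma^2}{7200k^2}\sum_{i\in\mathcal B}\sigma_i\ge\frac{d\Sigma^3}{14400k^2}.
\end{align*}
The error is always nonnegative. Its mean over the seed and the hidden vectors is thus at least $d\Sigma^3/(28800k^2)$, and some choice of the hidden vectors attains this bound.
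\end{proof}

\subsection{Proof of Remark~\ref{rem:K}}
\begin{proof}
Take $n=1$, $L_1=1$ and $\varphi(t)=t\log t$ on $(0,1)$. For an integer $K\ge1$, let $c=1/(K+1)$ and $x^0=c\mathbf1$, and apply Lemma~\ref{lem:hard} with $T=k+1$. Then $q=K+1$ and $\mu\ge\frac12$. In each group, $u$ has one entry equal to $1$ and $K$ entries equal to $0$. So $u$ is admissible in Theorem~\ref{thm:tsp}, and $D_H(u,x^0)\le d\log(K+1)/(K+1)$.

Let $\Lambda=w_0\nu/(100T)$. The simulation in the previous proof gives $f^T(\hat x)-f^T(u)\ge\Lambda/2$ with probability tending to one as $d\to\infty$. The same difference is always at least $-3\Lambda/2$, because $\Phi\ge-\frac52$. For large $d$, its mean is therefore at least
\begin{align*}
\frac\Lambda4\ge\frac d{3200(k+1)^2}\ge\frac{K+1}{3200\log(K+1)}\cdot\frac{D_H(u,x^0)}{(k+1)^2}.
\end{align*}
The term $(10/k)^3(f^T(x^0)-f^T(u))_+$ is $\bigo{dk^{-9/2}}$ by part (i), so it is negligible for large $k$.
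\end{proof}

\subsection{Proof of Proposition~\ref{prop:eff}}
\begin{proof}
The formula for $y^0$ holds because $y^0=z^0$. If it holds for $y^k$, then
\begin{align*}
x^{k+1}-z^{k+1}=y^k-z^k-(1-\tau_{k,i})(z^{k+1}-z^k)=\pi_kw^{k+1}.
\end{align*}
Multiplying by $1-\theta_{k+1}$ gives $y^{k+1}-z^{k+1}=\pi_{k+1}w^{k+1}$.
\end{proof}

\end{document}
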